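# LINEAR LAWS COMMON TO ALL G/M/c PERFORMANCE SPACES: FINITELY MANY SUFFICE FOR FIVE CLASSES BUT NOT FOR SIX

Claude

*Autonomous unpublished manuscript*

We study multiclass queues with $c$ identical servers, general arrival streams (batches and dependence between classes are allowed) and exponential service times, which have a common rate if $c>1$. The performance achievable under preemptive work conserving rules is determined by a set function, the mean work $A^*(S)$ when only the classes in $S$ are admitted. We ask which linear inequalities this function must satisfy, and whether they depend on $c$. With at most five classes, the closure of the set of functions $A^*$ is the same polyhedral cone for every $c$, and we describe it through Ingleton's inequality. With six or more classes and $c$ unrestricted, no finite list of valid linear inequalities implies all the others. The cause is a quadratic inequality that holds for every $c$. For each $c$ we also give a linear inequality, in $O(c^2)$ classes, that holds with at most $c$ servers and fails for some system with more.

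---

A priority discipline moves delay from one customer class to another, and the designer of a facility needs to know which allocations of delay are available. Federgruen and Groenevelt (1988) settled this for general arrivals and exponential service. Let $E=\{1,\dots,J\}$ be the set of classes, and let $\rho_j$ and $W_j$ be the load and the mean sojourn time of class $j$. If the *work function* $A^*$ is supermodular, the vectors $W$ achievable by preemptive work conserving rules form the *performance space*

$$\Big\{W:\ \sum_{j\in S}\rho_jW_j\ge A^*(S)\ \ (S\subset E),\quad \sum_{j\in E}\rho_jW_j=A^*(E)\Big\}.$$

They had supermodularity for one server and for M/M/$c$ systems, and they left the general exponential multiserver case open. It follows from the strong conservation laws of Shanthikumar and Yao (1992).

The description therefore has the same form for every $c$. Does the number of servers leave any trace in the polytope? In the coordinates $\rho_jW_j$, the polytope and $A^*$ determine each other, so this is a question about $A^*$. Call a homogeneous linear inequality in the values of $A^*$ a *law* of a family of systems if it holds throughout the family. Monotonicity and supermodularity are laws. We ask what the others are and how they depend on $c$.

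We prove three results.

(a) For $J\le5$ the laws do not depend on $c$, and finitely many of them imply the rest. We determine the closure of the set of work functions exactly (Theorem 1).

(b) For $J\ge6$, no finite list implies all the laws of the family of systems with any number of servers (Theorems 2 and 3). Moreover, an explicit six-class law of single server systems fails with many servers. Both assertions in (a) thus stop exactly at five classes.

(c) For every $c$ there is a law in $O(c^2)$ classes whose violation certifies that more than $c$ servers are present, and some system violates it (Theorem 4).

The laws hold for general arrival streams. The systems we construct have deterministic periodic arrivals with batches, and those in (b) need an unbounded number of servers.

Earlier work computes or exploits the performance space of a given model; see Coffman and Mitrani (1980), Federgruen and Groenevelt (1987), Bertsimas and Niño-Mora (1996), and Itoko and Iwata (2005). We know of no earlier law of multiserver systems that goes beyond monotonicity and supermodularity.

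The closest results concern entropy, where Zhang and Yeung (1998) found an inequality not implied by the polymatroid axioms and Matúš (2007) showed that no finite list suffices. The short final step in the proof of Theorem 3 is Matúš's argument, in the form given by Kaced and Romashchenko (2013). Bilmes and Bai (2017) study set functions built by nested concave compositions, and our many-server limits are convex counterparts of these. Propagating inequalities through value functions, as in Lemma 1, is a standard technique (Koole 2006).

Section 1 reduces the problem to finite arrival schedules. Section 2 treats five classes, Section 3 proves the quadratic inequality, and Section 4 derives (b) and (c).

## 1. Systems, Schedules and Snapshots

Write $p(m)=\min(m,c)$, $\nabla\psi(m)=\psi(m)-\psi(m-1)$ and $y(S)=\sum_{i\in S}y_i$. We abbreviate $\{1,3,4\}$ to $134$.

A *system* has $c$ identical servers and starts empty. Service times are exponential, independent of each other and of the arrivals. Their rate may depend on the class only if $c=1$. When only $S$ is admitted, let $A_S(t)$ be the work at time $t$, and let $W_{kj}(S)$ be the FIFO sojourn time of the $k$th customer of class $j$. As in Federgruen and Groenevelt (1988), we require finite long-run averages that satisfy the conservation law

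$$A^*(S)=\lim_{T\to\infty}\frac1T\int_0^T\mathbb E A_S(t)\,dt=\sum_{j\in S}\rho_jW_j^*(S),\qquad W_j^*(S)=\lim_{n\to\infty}\frac1n\sum_{k\le n}\mathbb E W_{kj}(S).\tag{1}$$

This holds, for example, for periodic input of load less than $c$, and for stable stationary ergodic input with finite mean work.

Let $\mathcal Q_c(J)$ be the closure of the set of work functions of $c$-server systems with $J$ classes. Let $\mathcal Q(J)$ be the closed convex cone generated by all the sets $\mathcal Q_c(J)$. By the separation theorem, finitely many laws of all systems imply the others if and only if $\mathcal Q(J)$ is polyhedral.

**Definition.** A *schedule* is a finite ordered list of customers with fixed arrival times and a common service rate $\mu$. For a set $K$ of its customers, $N_K(t)$ is the number present at time $t$ when only $K$ is admitted. Suppose that some customers are marked as *background* and the others are assigned to classes. Let $K_S$ consist of the background and the classes in $S$, and write $N_S=N_{K_S}$. A *snapshot* is a function
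$$h(S)=\mathbb E\,\varphi(N_S(t)),$$
where $\varphi$ is nonnegative, nondecreasing and convex. It is *plain* if $\varphi(m)=m$.

With a common rate, the expected work is $\mathbb E N_S/\mu$. A FIFO customer who finds $m$ others has expected sojourn time $[1+(m-c+1)^+/c]/\mu$. Conditioning on the arrival stream in (1) therefore gives two facts.

**(F1)** For fixed $B\subset E$, the function $S\mapsto A^*(S\cup B)$, $S\subset E\setminus B$, lies in the closed convex cone generated by the plain $c$-server snapshots.

**(F2)** The function $S\mapsto W_j^*(S\cup j)$, $S\subset E\setminus j$, lies in the closed convex cone generated by the $c$-server snapshots.

Both facts also hold for one server with unequal rates. Condition on the service times as well, and replace each customer of size $v$ by a batch of $\lfloor\mu v\rfloor$ customers of rate $\mu$. As $\mu\to\infty$, $\mathbb E N_S(t)/\mu$ converges to the original workload.

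A *service step* lowers the count $m$ by one with probability $\varepsilon p(m)\le1$. It acts on functions by
$$T\psi(m)=\psi(m)-\varepsilon p(m)\nabla\psi(m),\qquad T\psi(0)=\psi(0).$$
By uniformization, a snapshot is a mixture over finite sequences of arrivals and service steps, with $\varepsilon$ as small as we please. At any position in such a sequence, the *value function* $\psi_K(m)$ is the expected final value of $\varphi$, given that the count is $m$ and that later customers are admitted when they belong to $K$.

**Lemma 1 (Convexity and Supermodularity).** *At every position, $\nabla\psi_K(m)$ is nonnegative and is nondecreasing in $m$ and in $K$. The expected final value of $\varphi$ is nondecreasing and supermodular in $K$. In particular, snapshots are nondecreasing and supermodular.*

**Proof.** Put $g=\nabla\psi$ and $g(0)=0$. Then
$$\nabla T\psi(m)=(1-\varepsilon p(m))g(m)+\varepsilon p(m-1)g(m-1),$$
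$$\begin{aligned}\nabla T\psi(m+1)-\nabla T\psi(m)={}&(1-\varepsilon p(m+1))\nabla g(m+1)+\varepsilon p(m-1)\nabla g(m)\\&+\varepsilon\,[2p(m)-p(m+1)-p(m-1)]\,g(m).\end{aligned}$$
All coefficients are nonnegative because $p$ is concave. An admitted arrival replaces $\psi(m)$ by $\psi(m+1)$. The first assertion follows by backward induction.

The increase caused by adding a customer $a$ to $K$ is $\mathbb E\nabla\psi_K(N+1)$, where $N$ is the count just before $a$ and $\psi_K$ is the value function just after $a$. This quantity is nonnegative, and it does not decrease when a later customer is added. That is the supermodular inequality for an arbitrary pair of customers. ∎

The proof also applies when the count before a step is confined to $\{0,\dots,n\}$ and $\varepsilon=1/p(n)$, since $\psi(n)$ then has coefficient zero. Section 3 uses this case.

The *area function* of a schedule with $\mu=1$ and no background is $H(S)=\mathbb E\int_0^\infty N_S(t)\,dt$.

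**Lemma 2 (Periodic Repetition).** *The set $\mathcal Q_c(J)$ contains the closed convex cone generated by the $c$-server area functions.*

**Proof.** Let a schedule have $k$ customers, all arriving by time $t_0$, and repeat it with period $P$. The numbers left at the ends of the periods are stochastically dominated by the chain
$$X\mapsto\big(X+k-\mathrm{Poisson}(P-t_0)\big)^+.$$
Its stationary second moment tends to zero as $P\to\infty$. A period that starts with $x$ customers has expected area at most $(x+k)(t_0+x+k)$. Hence $PA^*\to H$.

A change of time unit multiplies $A^*$ by any positive constant. Finally, when two schedules are placed farther and farther apart, their joint area function tends to the sum of the two. ∎

If every class is required to have a positive arrival rate, one customer of each class can be added to the large schedules used below without affecting the limits.

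## 2. Characterization for at Most Five Classes

For a function $h$ on the subsets of $\{1,2,3,4\}$, let
$$\operatorname{Ing}(h)=h(134)+h(234)+h(12)+h(3)+h(4)-h(13)-h(14)-h(23)-h(24)-h(34).$$
This expression vanishes on constants and on additive functions. Ingleton (1971) proved that $\operatorname{Ing}(r)\le0$ when $r(S)$ is the dimension of the sum of subspaces indexed by $S$. Generic subspaces of $\mathbb R^u$ give
$$\operatorname{Ing}\big(\min(y(\cdot),u)\big)\le0\qquad(y\in\mathbb Z_+^4,\ u\in\mathbb Z_+).\tag{2}$$

**Lemma 3 (Ingleton's Inequality for Multiserver Queues).** *For every $c$, each snapshot $h$ on four classes satisfies $\operatorname{Ing}(h)\ge0$.*

**Proof.** Take $\varepsilon\le1/(8c)$, fix a sequence of arrivals and service steps, and write $\psi_S=\psi_{K_S}$. We show by backward induction that
$$\Phi(n,y):=\operatorname{Ing}\big(S\mapsto\psi_S(n+y(S))\big)\ge0\qquad\text{for all }(n,y)\in\mathbb Z_+^5.\tag{3}$$
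At the start of the sequence, the case $(n,y)=(0,0)$ gives the lemma.

At the end, $\psi_S=\varphi$. On a bounded range, $\varphi(n+\cdot)$ is an affine function minus a nonnegative combination of the functions $\min(\cdot,u)$, so (2) gives (3). An arrival only increases $n$ or one of the $y_i$ by one, and so it preserves (3).

For a service step, fix $(n,y)$ and put
$$m_S=n+y(S),\qquad p_S=p(m_S),\qquad g_S=\nabla\psi_S(m_S),\qquad\Phi=\Phi(n,y),$$
with $g_S=0$ if $m_S=0$. By Lemma 1, $g_S$ is nonnegative and nondecreasing in $S$. The step replaces $\Phi$ by $\Phi-\varepsilon\operatorname{Ing}(pg)$. It therefore suffices to prove
$$\operatorname{Ing}(pg)\le8c\,\Phi.\tag{4}$$
Applying (3) at $(n-1,y)$ and at $(n,y-e_i)$ gives
$$\operatorname{Ing}(g)\le\Phi\ \text{ if }n\ge1,\qquad\operatorname{Ing}(1_{\{i\in S\}}\,g)\le\Phi\ \text{ if }y_i\ge1.\tag{5}$$

*Case 1: some $y_i$ is zero.* Let
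$$\bar p_S=p(n)+\sum_{i\in S}[p(n+y_i)-p(n)].$$
Each of the five coefficients lies in $[0,c]$ and vanishes unless the corresponding inequality in (5) applies. Thus $\operatorname{Ing}(\bar pg)\le5c\Phi$.

The function $w=\bar p-p$ is supermodular and vanishes on sets of size at most one. Hence $w\ge0$, and $w_{i34}\ge w_{i3}+w_{i4}$ for $i=1,2$. Both brackets in
$$\operatorname{Ing}(wg)=\sum_{i=1,2}\big[w_{i34}g_{i34}-w_{i3}g_{i3}-w_{i4}g_{i4}\big]+w_{12}g_{12}-w_{34}g_{34}$$
are therefore nonnegative. If $y_3y_4=0$, then $w_{34}=0$. If $y_i=0$ with $i\in\{1,2\}$, the $i$th bracket equals $w_{34}g_{i34}\ge w_{34}g_{34}$. In either event $\operatorname{Ing}(wg)\ge0$, and (4) follows.

*Case 2: every $y_i$ is positive.* Passing to $(n+2,\,y-(1,1,1,1))$ lowers $m_{134}$ and $m_{234}$ by one, raises $m_3$ and $m_4$ by one, and fixes the other six counts. Since $\nabla\psi_k(m_k+1)\le g_{34}$ for $k=3,4$, inequality (3) at this point yields
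$$g_{134}+g_{234}\le2g_{34}+\Phi.$$
So $g_{134}$ and $g_{234}$ are each at most $g_{34}+\Phi$. By (5) with $i=1$,
$$g_{12}\le\Phi+g_{13}+g_{14}-g_{134}\le\Phi+g_{134}\le g_{34}+2\Phi.$$

Passing instead to $(n+1,\,y-e_1-e_3)$ lowers $m_{134}$ and $m_{13}$, raises $m_4$ and $m_{24}$, and fixes the other six counts. Since $\nabla\psi_4(m_4+1)\le\nabla\psi_{24}(m_{24}+1)$, inequality (3) yields
$$g_{13}\ge g_{134}-\Phi\ge g_{34}-\Phi.$$
By symmetry, $g_{14}$, $g_{23}$ and $g_{24}$ are also at least $g_{34}-\Phi$. Finally, $g_3,g_4\le g_{34}$. Together these bounds give
$$\operatorname{Ing}(pg)\le g_{34}\operatorname{Ing}(p)+8c\,\Phi,$$
and $\operatorname{Ing}(p)\le0$ by (2). ∎

For $|D|\le4$, let $\mathcal I(D)$ be the cone of nonnegative, nondecreasing, supermodular functions on $2^D$. If $|D|=4$, we require in addition that $\operatorname{Ing}\ge0$ under every labeling of $D$.

**Theorem 1 (Characterization for Five Classes).** *For $J\le5$ and every $c\ge1$, the set $\mathcal Q_c(J)$ consists of the functions*
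$$A(S)=\sum_{j\in S}g_j(S\setminus j),\qquad g_j\in\mathcal I(E\setminus j).\tag{6}$$
*In particular, it is a polyhedral cone that does not depend on $c$.*

**Proof.** The functions (6) form a linear image of a polyhedral cone, and hence a closed polyhedral cone. By (1), (F2) and Lemmas 1 and 3, this cone contains every work function.

For the converse we use a result of Matúš and Studený (1995); see also Hammer et al. (2000). The polymatroid rank functions $r$ on a four-element set $D$ that satisfy $\operatorname{Ing}(r)\le0$ under every labeling are the nonnegative combinations of the following 35 functions of $R\subset D$:

- $\min(1,|R\cap C|)$, for nonempty $C\subset D$;
- $\min(2,|R|)$, $\min(3,|R|)$ and $\min(2,|R\setminus i|)$;
- $\min(u,\,|R|+1_{\{i\in R\}})$, for $u=2,3$;
- $\min\big(2,\ \min(1,|R\cap C|)+|R\setminus C|\big)$, for $|C|=2$.

Let $g\in\mathcal I(D)$. We may assume that $|D|=4$, because Ingleton's inequality reduces to supermodularity when one element is a dummy. Complementation permutes the Ingleton expressions, so the result applies to $r(R)=g(D)-g(D\setminus R)$. Moreover,
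$$g(S)=g(\varnothing)+r(D)-r(D\setminus S).$$
A generator of the form $\min(u,b(R))$ contributes $(b(S)-b(D)+u)^+$ to this expression. A generator of the last type contributes $((|S\cap C|-1)^++|S\setminus C|-1)^+$. Thus $\mathcal I(D)$ is generated by the constant 1 and by functions
$$g(S)=\big((a(S)-s)^++b(S)-t\big)^+\tag{7}$$
with nonnegative integers $a_i,b_i,s,t$.

By Lemma 2, it remains to obtain $1_{\{j\in S\}}g(S\setminus j)$ from area functions. Let $L$ be large and use the following schedule.

1. At time 0, send $La_i$ customers of each class $i\ne j$.
2. At time $Ls/c$, send $Lb_i$ customers of each class $i\neq j$.
3. From time $L(s+t)/c$, send class $j$ customers at spacing $1/c$ for a duration $L\theta$.

For $g=1$, replace the first two steps by a batch of $L$ class $j$ customers at the start of the third.

The count $N_S$ can be coupled to stay within $c-1$ of the count for a single server of rate $c$. As $L\to\infty$, the process $N_S(L\,\cdot)/L$ therefore converges to a fluid queue drained at rate $c$. The areas divided by $L^2$ are uniformly integrable. If $j\in S$, the fluid level equals $g(S\setminus j)$ throughout the third step. If $j\notin S$, the fluid drains. Hence
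$$L^{-2}H(S)\to\theta\,1_{\{j\in S\}}\,g(S\setminus j)+O(1),$$
where the last term is bounded uniformly in $\theta$. Divide by $\theta$ and let $\theta\to\infty$. ∎

For $J=3$, the cone (6) is generated by the seven functions $1_{\{C\subset S\}}$ with $C\ne\varnothing$. Its only facet beyond nonnegativity and supermodularity is
$$A^*(123)+A^*(1)+A^*(2)+A^*(3)\ge A^*(12)+A^*(13)+A^*(23).$$

## 3. A Quadratic Inequality

For a function $h$ on the subsets of $\{1,\dots,5\}$ and disjoint sets $P,Q,R$, put
$$I(P,Q\mid R)=h(P\cup Q\cup R)+h(R)-h(P\cup R)-h(Q\cup R).$$
This is nonnegative when $h$ is supermodular. Define three linear forms:
$$M=h(12345)-h(\varnothing),\qquad V=I(1,34\mid25)+I(3,12\mid45),$$
$$\begin{aligned}Z={}&2h(125)+2h(345)+h(1234)-2h(12345)-h(12)-h(34)\\&+\sum_{i=1}^4\big[h(i)-h(i5)\big]+2h(5)-3h(\varnothing).\end{aligned}$$
All three vanish on constants, and all three are unchanged when we exchange 1 with 3 and 2 with 4. Expanding the terms shows that
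$$\begin{aligned}I(3,4\mid125)-Z={}&I(3,12\mid45)+I(4,12\mid35)+I(5,34\mid12)\\&+I(3,4\mid\varnothing)+I(1,5\mid\varnothing)+I(2,5\mid\varnothing).\end{aligned}\tag{8}$$

We shall bound $Z$ in terms of $M$ and $V$. The method is to condition on the history of the full system.

**Definition.** A *record* is a finite sequence of arrivals and departure marks in which the running count $n$ (arrivals minus departures) is positive before each departure. Let $\Omega$ be its set of customers. At each departure, draw $U$ independently and uniformly from $\{1,\dots,p(n)\}$, where $n$ is the count just before it. For $K\subset\Omega$, let $N_K$ start at zero, rise by one at each arrival from $K$, and fall by one at a departure exactly when $U\le N_K$. The *record function* $f(K)$ is the expected final value of $N_K$.

The processes $N_K$ are nondecreasing in $K$, and $N_\Omega$ is the running count. A departure is a service step with $\varepsilon=1/p(n)$. By Lemma 1, $f$ is nondecreasing and supermodular, and its value functions are convex.

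**Lemma 4 (Conditioning).** *For a schedule, the function $K\mapsto\mathbb E N_K(t)$ is a mixture of record functions. The restriction of a record function to the subsets of $\Omega\setminus b$ is a mixture of record functions on $\Omega\setminus b$. In both cases $c$ is unchanged.*

**Proof.** Drive all the processes $N_K(t)$ by one Poisson process of rate $c\mu$, with independent marks $U$ uniform on $\{1,\dots,c\}$. An event lowers $N_K$ when $U\le N_K$. Condition on the event times and on which events lower $N_\Omega$. The remaining events lower no $N_K$. The marks of the events that do lower $N_\Omega$ are conditionally independent and uniform on the sets $\{1,\dots,p(n)\}$. This proves the first assertion. For the second, condition in the same way on which departures lower $N_{\Omega\setminus b}$. ∎

Let $\pi(a)=f(\Omega)-f(\Omega\setminus a)$. The gap between $N_\Omega$ and $N_{\Omega\setminus a}$ closes at a departure exactly when $U=n$. Hence $\pi(a)$ is the product, over the departures after $a$, of the factors
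$$\sigma=1\ \text{ if }n>c,\qquad\sigma=1-1/n\ \text{ if }n\le c.$$

**Lemma 5 (Comparison of an Earlier and a Later Customer).** *In a record, let $b$ arrive before $a$, and let $b\in K$, $a\notin K$. Then*
$$\pi(a)\,[f(K)-f(K\setminus b)]\le\pi(b)\,[f(K\cup a)-f(K)].\tag{9}$$

**Proof.** Let $\chi=N_K-N_{K\setminus b}$. It equals 1 just after $b$ arrives, and once it falls to 0 it stays there. Let $P$ be the product of the factors $\sigma$ since the arrival of $b$. We claim that at every later position
$$\mathbb E[\chi\,G(N_K)]\le P\,\mathbb E\,G(N_K+1)\tag{10}$$
for all nonnegative nondecreasing $G$. This holds just after $b$ arrives, and arrivals preserve it.

At a departure, put $q_m=\Pr(U\le m)$. The two expectations after the departure equal $\mathbb E[\chi G_1(N_K)]$ and $\mathbb E\,G_2(N_K+1)$ before it, where for $m\ge1$
$$G_1(m)=(1-q_m)G(m)+q_{m-1}G(m-1),$$
$$G_2(m)=(1-q_{m-1})G(m)+q_{m-1}G(m-1).$$
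The function $G_2$ is nonnegative and nondecreasing, because $G(m-1)\le G_2(m)\le G(m)$. Furthermore, $G_1\le\sigma G_2$ on $\{1,\dots,n\}$. This is clear if $n>c$. If $n\le c$, then $q_m=m/n$ and
$$\sigma G_2(m)-G_1(m)=\frac{m-1}{n^2}\,\nabla G(m)\ge0.$$
Applying (10) to $G_2$ completes the induction.

Now use (10) just before $a$ arrives, with $G=\nabla\psi_K$, where $\psi_K$ is the value function just after $a$. The two expectations are $f(K)-f(K\setminus b)$ and $f(K\cup a)-f(K)$. Since $\pi(b)=P\pi(a)$, inequality (9) follows. ∎

**Theorem 2 (Quadratic Inequality).** *Consider a system with any number of servers. Let $B$ be a set of classes disjoint from $\{1,\dots,5\}$, and let $h(S)=A^*(S\cup B)$. Then*
$$Z\le\tau M+V/\tau\qquad\text{for every }\tau>0,\tag{11}$$
*that is, $Z\le2\sqrt{MV}$. If $c=1$, then $Z\le0$.*

**Proof.** By (F1) and Lemma 4, it suffices to treat $h(S)=f(K_S)$, where $f$ is a record function and $K_{12345}=\Omega$. Fix $\tau$ and use induction on the total number of customers in classes 1 and 3.

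Since $V\ge0$, there is nothing to prove unless $Z>\tau M$. In that case (8) gives
$$\alpha:=I(3,4\mid125)\ge Z>\tau M\ge0.$$
Class 3 is therefore nonempty, and by symmetry so is class 1. This also covers the base of the induction. Let $b$ be the earliest customer in these two classes. By the same symmetry, we may assume that $b$ belongs to class 1.

Put $d(S)=f(K_S)-f(K_S\setminus b)$. This function is nondecreasing, vanishes unless $1\in S$, and has $d(12345)=\pi(b)$. Writing $\Delta=\pi(b)-d(125)\ge0$, we obtain
$$Z(d)=-2\Delta+d(1234)-d(12)-d(15)+d(1)\le\pi(b)-2\Delta,\tag{12}$$
together with $V(d)\ge\Delta$ and $M(d)\ge0$.

Let $z=h(12345)-h(1245)$, so that $0<\alpha\le z\le M$. By the supermodularity of $f$, the following bounds hold for sums over the customers $a$ of class 3:
$$\sum_a\pi(a)\ge z,\qquad\sum_a\big[f(K_{125}\cup a)-f(K_{125})\big]\le h(1235)-h(125)=z-\alpha.$$
All these customers arrive after $b$. Summing (9) with $K=K_{125}$ gives $z\,d(125)\le(z-\alpha)\pi(b)$. Hence
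$$\Delta\ge\frac\alpha z\,\pi(b)\ge\tau\,\pi(b).\tag{13}$$
It follows that $Z(d)\le\pi(b)\le V(d)/\tau$, so $d$ satisfies (11). By Lemma 4 and the induction hypothesis, $h-d$ satisfies (11) as well. Adding the two inequalities proves (11) for $h$.

For $c=1$, run the same induction for the claim $Z\le0$. Here $U\equiv1$, so $d$ takes only the values 0 and 1. Suppose that $Z(h)>0$. Then $\alpha>0$, and the first inequality in (13) holds as before. Either $\pi(b)=0$ and $d=0$, or $\pi(b)=\Delta=1$. In both cases (12) gives $Z(d)\le0$. Thus $Z(h)\le Z(h-d)\le0$, a contradiction. ∎

## 4. Six or More Classes

We first construct systems in which $Z$ is positive. Let $G_1,\dots,G_5$ be disjoint groups of $k$ classes each, and let $J$ be one further class. For a subset $S$ of the union of the groups, put $x_l=|S\cap G_l|/k$. For $0<\delta<1$, define
$$v=\delta(x_1+x_2-1)^++x_3+x_4-1,$$
$$h_\delta(S)=\Big(\max\{v,(1-\delta)v\}+(1-\delta)(x_1+x_2)+x_5-1\Big)^+.\tag{14}$$

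**Lemma 6 (A Many-Server Limit).** *The function $h_\delta$ is a limit of functions $S\mapsto A^*(S\cup\{J\})-A^*(\{J\})$ of multiserver systems with periodic arrivals.*

**Proof.** Take $\mu=1$ and use class $J$ as the background. Consider schedules on a fixed time interval that consist of batches of size proportional to $c$, and of evenly spaced arrivals at rate $c\lambda(t)$ with $\lambda(t)\in\{0,1\}$. As $c\to\infty$, the process $N_S/c$ converges in mean to the function $\xi$ that jumps at the batches and otherwise solves
$$\xi'=\lambda(t)-\min(\xi,1).$$
Indeed, the departure martingale has variance $O(c)$ and the drift is Lipschitz, so Gronwall's inequality applies (cf. Mandelbaum, Massey and Reiman 1998).

Write $\xi=1+\eta y$ with $\eta$ small. An initial background batch of size $c$ gives $y=0$. Three operations are now available.

1. Batches of $\lfloor\eta ca_i\rfloor$ customers of each class $i$ add $a(S)$ to $y$.
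2. A pause of length $\eta u$ without arrivals subtracts $u+O(\eta)$ from $y$.
3. Background arrivals at rate $c$ for a time $\log(1/\theta)$, with $0<\theta<1$, replace $y$ by $\max(y,\theta y)$.

Letting $\theta\to0$ in the third operation gives $y^+$. Formula (14) is a finite composition of these operations, and $h_\delta(\varnothing)=0$. Hence $h_\delta$ is a limit of functions $[\mathbb E N_S(t)-\mathbb E N_\varnothing(t)]/(\eta c)$.

To pass to area functions, fix such a schedule and append a batch of $L\ge c$ customers of class $J$ at time $t$. Starting from $n\ge c$ customers, the expected remaining area is
$$\sum_{i=1}^n\frac{i}{p(i)}=\frac{n(n+1)}{2c}+\text{a constant depending on }c.$$
As $L\to\infty$, we therefore have
$$\frac cL\big[H(S\cup\{J\})-H(\{J\})\big]\to\mathbb E N_S(t)-\mathbb E N_\varnothing(t).$$
Lemma 2 completes the proof. ∎

On unions of whole groups, (14) gives the following values.

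| Groups present | at most two | $125$ | $345$ | any four | all five |
|---|---|---|---|---|---|
| $h_\delta$ | $0$ | $1-\delta^2$ | $1$ | $2-\delta$ | $3-\delta$ |

Consequently
$$Z(h_\delta)=\delta-2\delta^2,\qquad V(h_\delta)=\delta^2,\qquad M(h_\delta)=3-\delta.\tag{15}$$
The ratio $Z/\sqrt{MV}$ tends to $1/\sqrt3$ as $\delta\to0$, so Theorem 2 is sharp apart from its constant.

**Theorem 3 (No Finite List of Laws).** *For $J\ge6$, the cone $\mathcal Q(J)$ is not polyhedral. Moreover, $\mathcal Q_c(J)\not\subset\mathcal Q_1(J)$ for some $c$.*

**Proof.** Regard $Z$, $V$ and $M$ as linear forms in $A^*$ through $h(S)=A^*(S\cup\{J\})$. On $\mathcal Q(J)$ we have $V\ge0$, and (11) shows that $V=0$ implies $Z\le0$.

Suppose that $\mathcal Q(J)$ has finitely many generators. Choose $C$ so large that $Z\le CV$ at each generator with $V>0$. The same inequality holds at the remaining generators, and hence on all of $\mathcal Q(J)$. Lemma 6 with $k=1$ and (15) then give $\delta-2\delta^2\le C\delta^2$ for every $\delta\in(0,1)$, which is impossible.

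For $\delta<1/2$, the same lemma yields a system with $Z>0$. By Theorem 2, its work function lies outside $\mathcal Q_1(J)$. ∎

With more classes, we can separate any bounded number of servers from a larger number. Let $G$ be the union of the five groups and put $h(S)=A^*(S\cup\{J\})$ for $S\subset G$. Evaluate $Z$ on unions of whole groups. Call groups 1 and 2 *partners*, and likewise groups 3 and 4. For $l=1,\dots,4$, let $C_l$ consist of $G_l$, $G_5$ and one class from the partner of $G_l$. With $z_i=h(G)-h(G\setminus i)$, define
$$Y=\sum_{l=1}^4\Big\{h(C_l)-h(\varnothing)+\sum_{i\in C_l}\big[z_i-h(C_l)+h(C_l\setminus i)\big]\Big\}.$$

**Theorem 4 (A Law That Bounds the Number of Servers).** *Let $k=(110c)^2$ and $J=5k+1$. Every system with at most $c$ servers satisfies*
$$Z\le11(c-1)\,Y,\tag{16}$$
*and some system with more servers violates this inequality.*

**Proof.** Let $h$ be nondecreasing and supermodular. Then each difference $h(C_l)-h(\varnothing)$ and each bracket in $Y$ is nonnegative. Every $i\in G$ belongs to some $C_l$, and $z_i$ equals its bracket plus $h(C_l)-h(C_l\setminus i)$. Therefore
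$$0\le z_i\le Y\qquad(i\in G).\tag{17}$$
In particular, the right side of (16) is nondecreasing in $c$. By (F1) and Lemma 4, it suffices to prove (16), for arbitrary $k$, for record functions with exactly $c$ servers.

If the record has only background customers, then $Z=0$. Otherwise, let $a$ be its last customer outside the background, and let $n$ be the running count just after $a$. The value function $\psi$ at that position does not depend on $S$. It is nondecreasing and convex on $\{0,\dots,n\}$, and its largest increment is $\nabla\psi(n)=\pi(a)$. If $i$ is the class of $a$, then $\pi(a)\le z_i\le Y$ by (17).

Run the record up to that position with a single server, and call the resulting counts $N'_S$. Throughout,
$$0\le N_S-N'_S\le c-1,$$
because a departure always lowers a positive $N'_S$ and always lowers an $N_S\ge c$. Hence
$$0\le h(S)-\psi(N'_S)\le(c-1)Y.\tag{18}$$

The function $\psi$ is a constant plus a nonnegative combination of the functions $(\cdot-u)^+$, $0\le u<n$. Each $(N'_S-u)^+$ is a single server record function, obtained by appending $u$ departures. The proof of Theorem 2 thus gives $Z(\psi(N'))\le0$. The positive coefficients of $Z$ sum to 11, so (18) yields (16).

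For the violation, take $\delta=1/(110c)$, so that $k=\delta^{-2}$. From (14), the function $h_\delta$ has $z_i=1/k$ for all $i$. It vanishes on every set $C_l\setminus i$ with $i\in C_l$. It equals $(1-\delta^2)/k$ on $C_1$ and $C_2$, and $1/k$ on $C_3$ and $C_4$. Thus
$$Y\le\frac4k+\frac{2(2k+1)\delta^2}{k}\le10\delta^2.$$
By (15),
$$11(c-1)Y\le\delta-110\delta^2<\delta-2\delta^2=Z.$$
Lemma 6 now provides a system that violates (16). By the first part of the proof, it has more than $c$ servers. ∎

We have not determined the least $c$ for which $\mathcal Q_c(6)\neq\mathcal Q_1(6)$. Nor do we know whether finitely many laws suffice for six classes when $c\ge2$ is held fixed.
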